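# What Additional Layers Buy in Nested Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested sequential Monte Carlo (NSMC) uses one particle sampler as the proposal of another, and the construction can be repeated to any depth. We ask what the extra layers are worth. For general targets with $n$ components they form a strict hierarchy. For every $K$ there are models that $K+1$ layers handle at polynomial cost, while every sampler with $K$ layers costs $n^{\Omega(n^{1/(K+1)})}$, even with backward simulation. A matching depth reduction, for samplers without backward simulation, needs no assumption on the model. The picture changes when the intermediate targets are posteriors and the data come from the model. Samplers of any depth then cost at least $e^{I/2}$, where $I$ is a mutual information across a cut. When information densities concentrate, as in Gaussian models, an ordinary particle filter needs about $e^{I}$ particles. The factor $1/2$ is sharp and is due to backward simulation.

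*Keywords:* particle filtering, proper weighting, depth hierarchy, backward simulation, mutual information

## 1 Introduction

Sequential Monte Carlo (SMC) depends on good proposals, and in high dimensions drawing from a good proposal is itself a hard inference problem. Naesseth, Lindsten and Schön (2015, 2016) solve that problem with a second SMC sampler whose output is *properly weighted*. They observe that the resulting sampler is again properly weighted, so layers can be stacked: one for time, one for the rows of a lattice, one for the sites in a row.

The same intermediate targets can also be handed to a single particle filter that adds one component at a time. Each layer multiplies the cost, so it is natural to ask whether deep samplers can do anything that shallow ones cannot. We give three answers.

1. Every layer can matter. Removing one can raise the cost to a power of order $n^{1/(K+1)}$, where $K$ layers remain (Theorem 2).
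2. This is the worst case. A sampler of any depth that uses no backward simulation, and at least $n$ particles wherever it resamples, can be rewritten with $K$ layers at that price (Theorem 1).
3. For correctly specified Bayesian models, a single information bound holds at all depths (Theorem 3). For a Gaussian field on a square lattice it rules out polynomial cost, whatever the ordering of the sites and the number of layers.

### Related work

Naesseth et al. (2016) prove a central limit theorem for NSMC and compare inner and outer particle numbers for independent components. Other two-level schemes are analysed by Beskos et al. (2014) and Vergé et al. (2015), and Chanchu et al. (2026) apply NSMC to discrete diffusion models. Lew et al. (2022) give a general recursive framework. We know of no earlier comparison of the best samplers at different depths. The loss of convergence rate with depth found by Rainforth et al. (2018) concerns nonlinear nested expectations, which is a different problem.

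Lower bounds for one importance sampling step are due to Bengtsson et al. (2008), Snyder et al. (2015) and Chatterjee and Diaconis (2018). Golowich et al. (2026) give bounds for particle filters guided by inexact value functions. Counting candidate paths does not suffice here, because backward simulation can return exponentially many paths from few particles.

Our second moment formula is a recursive form of the expansion of Cérou et al. (2011), and Proposition 2 uses a conditional calculation like that of Andrieu et al. (2018). The shape of Theorems 1 and 2 is borrowed from the depth hierarchy for Boolean circuits (Sipser, 1983; Håstad, 1986). The greedy procedure in the proof of Theorem 2 resembles the nested search of Cazenave (2009).

## 2 Sequences of targets

### 2.1 General models

A *model* consists of proposal densities $r_d(x_d\mid x_{1:d-1})$ and weights $G_d(x_{1:d})\ge0$ for $d=1,\dots,n$. In a spatio-temporal problem $d$ runs over all pairs of a time and a site. The unnormalized targets are $\gamma_d=\prod_{e\le d}r_eG_e$, and $Z=\int\gamma_n\in(0,\infty)$.

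For a block of indices $v=(a,b]$, let $Q_v(x_{1:a},\cdot)$ be the measure on extensions $x_{1:b}$ with density $\prod_{d\in v}r_dG_d$. Its mass is $\nu_v(x_{1:a})$. Normalized, it is the locally optimal proposal for the block.

### 2.2 Calibrated models

A model is *calibrated* if it comes from a joint density
$$p(x_{1:n},y_{1:n})=\prod_{d=1}^n r_d(x_d\mid x_{<d},y_{<d})\,g_d(y_d\mid x_{1:d},y_{<d}),$$
with $G_d=g_d(Y_d\mid\cdot)$ and with the data $Y$ drawn from $p$. Each intermediate target is then the posterior given the data so far, and $Z=p(Y_{1:n})$. Put
$$I_d=I(X_{1:d};Y_{d:n}\mid Y_{<d}),\qquad I_\star=\max_d I_d,$$
and assume $I_\star<\infty$. For $0\le a\le c\le e\le b\le n$ with $e\ge1$, define the information density
$$\iota(a,c,e,b)=\log\frac{p(Y_{e:b}\mid X_{1:c},Y_{<e})}{p(Y_{e:b}\mid X_{1:a},Y_{<e})}.$$
By the chain rule its mean is at most $I_\star$. The model is *$(\omega,\eta)$-concentrated* if $\mathbb P(|\iota-\mathbb E\iota|>\omega)\le\eta$ for each of these variables.

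## 3 Nested Samplers of Arbitrary Depth

### 3.1 The Sampler

A *sampler* $\mathcal S$ is an ordered rooted tree with leaves $1,\dots,n$, together with a particle number $M_v\ge1$ and an output rule at each internal node. We identify a node with its block of leaves and set $M_v=1$ at leaves.

A *run* of $v=(a,b]$ from a prefix $x=x_{1:a}$ returns a weight $\tau\ge0$ and a distribution $\kappa$ on extensions $x_{1:b}$. They must be properly weighted:
$$\mathbb E[\tau\kappa]=Q_v(x,\cdot).\tag{1}$$
A leaf draws $x_d\sim r_d$ and returns $\tau=G_d(x_{1:d})$ and $\kappa=\delta_{x_{1:d}}$. An internal node applies the NSMC recursion of Naesseth et al. (2016).

**Algorithm 1** (run of a node with children $w_1,\dots,w_T$ and $M$ particles).

1. Set $x_0^i=x$ for $i=1,\dots,M$.
2. For $t=1,\dots,T$:
   - Run $w_t$ independently from each $x_{t-1}^i$, obtaining $(\tau^i,\kappa^i)$.
   - Set $\bar\tau_t=M^{-1}\sum_i\tau^i$. If it is zero, stop and return $\tau=0$.
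   - Draw $x_t^1,\dots,x_t^M$ independently from $\sum_i\tau^i\kappa^i/\sum_i\tau^i$.
3. Return $\tau=\prod_t\bar\tau_t$, and the $\kappa$ given by the output rule.

Let $\mu_t$ be the empirical measure of the $x_t^i$. Applying (1) to the children gives
$$\mathbb E[\bar\tau_t\mu_t\mid\text{steps before }t]=\mu_{t-1}Q_{w_t}.\tag{2}$$
Hence the *plain* rule $\kappa=\mu_T$ satisfies (1). So does *backward simulation* (Naesseth et al., 2015, Theorem 2). For $t=T,\dots,1$, it copies block $w_t$ from a particle $x_t^j$ chosen with probability proportional to $\gamma_b(x_t^j,\tilde x)/\gamma_{b_t}(x_t^j)$. Here $b_t$ is the end of $w_t$ and $\tilde x$ is the part already chosen. A sampler is *plain* if all its rules are.

**Definition 1.** The *depth* of $\mathcal S$ is the largest number of nodes with $M_v\ge2$ on a path from the root. Its *width* $W$ is the largest product of the $M_v$ along such a path. Its *effort* is
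$$\mathcal E(\mathcal S)=W\,\mathbb E[\tau^2]/Z^2 .$$
The sampler is *regular* if every $M_v$ is either $1$ or at least $n$.

A complete run makes between $W$ and $nW$ proposals, so effort is the work-normalized second moment up to a factor $n$. A node with one particle only concatenates its children and does not count as a layer. Importance sampling therefore has depth 0, and SMC with any fixed resampling schedule has depth 1. Regularity reflects the usual advice to take the particle number proportional to the dimension.

### 3.2 Removing Layers

**Theorem 1 (Depth reduction).** *Let $n\ge2$, $K\ge0$ and $\beta=\lceil n^{1/(K+1)}\rceil$. For every plain regular sampler $\mathcal S$ there is a plain regular sampler $\mathcal S'$ of depth at most $K$ such that, for every model,*
$$\mathcal E(\mathcal S')\le\mathcal E(\mathcal S)^{(K+1)(2\beta+5)}.$$

*Proof.* Appendix A.2. ∎

**Remark 1.** No mixing or boundedness is assumed, and $\mathcal S'$ does not depend on the model. For example, whatever such a sampler achieves with polynomial effort, a concatenation of ordinary particle filters achieves with effort $n^{O(\sqrt n)}$.

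### 3.3 Every Layer Can Matter

**Theorem 2 (Depth hierarchy).** *For all $K\ge0$ and $m\ge2$ there is a model with $4\le n\le4m^{K+1}$ components such that:*

1. *some plain regular sampler of depth $K+1$ has $\mathcal E\le n^{3(K+1)}$;*
2. *every sampler of depth at most $K$, with the plain rule or backward simulation at each node, has*
$$\mathbb P(\tau>0)\le 2Wn^{-m},\qquad\text{and hence}\qquad\mathcal E\ge n^m/2 .$$

*Proof.* Appendix A.3. ∎

**Remark 2.** Since $m\ge n^{1/(K+1)}/4$, the exponent in Theorem 1 is optimal up to a factor depending only on $K$. The lower bound allows every tree and all particle numbers. It also describes typical behaviour: a narrow sampler almost always returns zero.

The weights in this model have an extreme range. For the samplers of Theorem 1, the hierarchy persists with bounded weights.

**Proposition 1 (Bounded weights).** *For all $K\ge0$ and $m\ge2$ there is a model with $n\le11m^{K+1}$, binary variables and weights in $\{\frac12,1,2\}$ with the following property. Some plain regular sampler of depth $K+1$ has $\mathcal E\le2(2n)^{K+1}$, and every plain regular sampler of depth at most $K$ has $\mathcal E\ge2^{-K-4}(10/9)^m$.*

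*Proof.* Appendix A.4. ∎

In both models the intermediate targets mislead about an earlier variable while later variables still need resampling. An inner sampler holds the earlier variable fixed, so the misleading factor cancels from its resampling weights.

### 3.4 Calibrated Models

We now fix the tree and the particle numbers before seeing the data. We allow any output rule that satisfies (1) and is *causal*, meaning that at node $(a,b]$ it uses the data only through $Y_{1:b}$. This includes backward simulation and MCMC moves that preserve the block's conditional target. Expectations include the data, and $\mathcal E$ is computed given the data.

**Theorem 3 (Information bound).** *In a calibrated model, every sampler of any depth satisfies*
$$\mathbb E\Big[\frac\tau Z\log\frac\tau Z\Big]\ge I_\star-2\log W,\qquad \mathbb E\log\mathcal E\ge\frac{I_\star}2.\tag{3}$$
*For plain samplers both occurrences of $2$ can be replaced by $1$. If the model is $(\omega,\eta)$-concentrated and the tree has height $L$, then also*
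$$\mathbb P(\tau\ge Z/2)\le W^2e^{-I_\star+(2L+1)\omega}\,\eta^{-L}+(6L+2)\eta.\tag{4}$$

*Proof.* Appendix A.5. ∎

We compare this with the *flat filter*, a single node with $N$ particles whose children are the leaves, as in Naesseth et al. (2014).

**Proposition 2 (Flat filter).** *In an $(\omega,\eta)$-concentrated model the flat filter satisfies*
$$\mathbb E|\tau/Z-1|\le2\big(2n^2\eta+ne^{I_\star+\omega}/N\big)^{1/2}.$$

**Corollary 1.** *Take jointly Gaussian calibrated models with $n\to\infty$ and $I_\star/\log n\to\infty$, and fix $\epsilon>0$. The flat filter with $N\ge e^{(1+\epsilon)I_\star}$ has $\tau/Z\to1$ in $L^1$. Samplers of bounded height with $W\le e^{(1/2-\epsilon)I_\star}$ have $\mathbb P(\tau\ge Z/2)\to0$.*

*Proofs.* Appendix A.6. ∎

## 4 Examples

### 4.1 Gaussian Lattice Model

Let $X\sim\mathcal N(0,P^{-1})$ with $P=\alpha\mathrm{Id}+\lambda\mathcal L$, where $\alpha,\lambda>0$ and $\mathcal L$ is the Laplacian of a graph of maximum degree $\Delta$. Let $Y\mid X\sim\mathcal N(X,\theta^{-1}\mathrm{Id})$. This is the inner problem of a single time step in a Gaussian spatio-temporal model. Order the sites in any way and use the calibrated targets. The *cutwidth* of the graph is the minimum, over orderings, of the largest number of edges leaving an initial segment.

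**Proposition 3.** *Every sampler has $\mathbb E\log\mathcal E\ge c\cdot\mathrm{cutwidth}$, where $c>0$ depends only on $\alpha,\lambda,\theta,\Delta$.*

*Proof.* Let $A$ be an initial segment and $B$ its complement, and put $\bar p=\alpha+2\Delta\lambda\ge\|P\|$. Given $Y_A$, the precision of $X_A$ is $P_{AA}+\theta-P_{AB}P_{BB}^{-1}P_{BA}\preceq\bar p+\theta$. Observing $Y_B$ increases it by
$$P_{AB}\big[P_{BB}^{-1}-(P_{BB}+\theta)^{-1}\big]P_{BA}\succeq\frac{\theta}{\bar p(\bar p+\theta)}P_{AB}P_{BA}.$$
With $c'=\theta/(\bar p(\bar p+\theta)^2)$, the eigenvalues of $c'P_{AB}P_{BA}$ are at most one. Therefore
$$I_\star\ge I(X_A;Y_B\mid Y_A)\ge\tfrac12\log\det(\mathrm{Id}+c'P_{AB}P_{BA})\ge\tfrac14c'\operatorname{tr}(P_{AB}P_{BA}).$$
The trace is $\lambda^2$ times the number of edges leaving $A$. Now apply (3). ∎

An $\ell\times\ell$ lattice with $\ell\ge2$ has cutwidth at least $\ell$. Indeed, just before the first row or column is completed, that line and $\ell-1$ perpendicular lines are all cut. With these targets the effort is therefore $e^{\Omega(\sqrt n)}$ in geometric mean, however many layers are used.

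### 4.2 Delayed Observations

The factor 2 in (3) and (4) cannot be lowered. Let $n=4m$, let $X_1,\dots,X_{2m}$ be independent fair bits, set $Y_{2m+j}=X_j$, and let all other variables be constant. Then $I_\star=2m\log2$, $Z=4^{-m}$, and all information densities are constant.

Give the root $N=m2^m$ particles and the children $(0,m]$, $(m,3m]$ and $(3m,4m]$. These have $1$, $m^2$ and $1$ particles, and their children are leaves. Use backward simulation in the middle child. The width is $m^3e^{I_\star/2}$, and $\tau/Z=(2^m\bar\tau_2)(2^m\bar\tau_3)$.

Here $\bar\tau_2$ is the fraction of particles whose first $m$ bits are correct, so $2^m\bar\tau_2$ has mean one and variance at most $2/m$. In a surviving run of the middle child the backward weights are uniform. The probability that its output has the next $m$ bits correct is thus a product of $m$ independent frequencies, each with mean $1/2$ and variance at most $1/(2m^2)$. Given any positive value of $\bar\tau_2$, the factor $2^m\bar\tau_3$ then has mean one and variance at most $(1+2/m^2)^m-1+1/m$. Hence $\tau/Z\to1$ in $L^2$.

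## A Supplementary Material

### A.1 Notation and Second Moments

The *pieces* of a node $v$ are obtained by starting from $v$ and repeatedly replacing internal nodes that have one particle by their children. Each piece is a leaf or has at least two particles.

We use kernels on pairs of prefixes, composed from left to right. Inequalities between kernels are setwise, and composition preserves them. Let $C$ be the *merge* $(x,x')\mapsto(x,x)$, so $C^2=C$. Put
$$\Gamma_v((x,x'),\cdot)=\mathbb E[\tau^2\,\kappa\otimes\kappa]$$
for a run of $v$ from $x$. Then $\Gamma_v=C\Gamma_v$, and at the root its mass is $\mathbb E\tau^2$.

**Lemma 1.** *For a node with the plain rule, $M$ particles and children $w_1,\dots,w_T$,*
$$\Gamma_v=C\,P_{w_1}\cdots P_{w_T}\Big[\big(1-\tfrac1M\big)\mathrm{Id}+\tfrac1MC\Big],\qquad P_w=\big(1-\tfrac1M\big)Q_w^{\otimes2}+\tfrac1M\Gamma_w.\tag{5}$$
*Consequently $\Gamma_vC=CP_{w_1}\cdots P_{w_T}C\le M\Gamma_v$.*

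*Proof.* Let $\zeta_t=\bar\tau_1\cdots\bar\tau_{t-1}M^{-1}\sum_i\tau^i\kappa^i$ at step $t$, and $\zeta_0=\delta_x$. The particles entering step $t$ are conditionally independent draws from the normalization of $\zeta_{t-1}$. Separating the terms $i\ne j$ and $i=j$ gives $\mathbb E[\zeta_t^{\otimes2}]=\mathbb E[\zeta_{t-1}^{\otimes2}]P_{w_t}$. The same separation for the final particles gives the bracket. The bracket followed by $C$ equals $C$, which gives the last claim. ∎

At a leaf, $\Gamma_vC=\Gamma_v$.

### A.2 Proof of Theorem 1

If $W=1$, take $\mathcal S'=\mathcal S$. Otherwise $W\ge n$. Absorb each internal one-particle child of a one-particle node into its parent, which does not change the law of a run. Put $F=16W^{2\beta}$. By induction on $k$ we construct, for every node $v$ with $|v|\le\beta^{k+1}$, a plain regular sampler $S_k(v)$ on the same block with
$$\text{depth}\le k,\qquad\text{width}\le(FW)^k,\qquad\Gamma_{S_k(v)}\le F\,\Gamma_v.\tag{6}$$

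*Construction.* Call $v$ *heavy*, and also each descendant with more than $\beta^k$ leaves. If $k=0$, call all descendants heavy. The other children of heavy nodes are *light*. The minimal heavy nodes are disjoint, so the heavy nodes are covered by at most $\beta$ downward paths from $v$.

To each heavy node $u$ we attach a list. For a leaf the list is $u$ itself. Otherwise go through the children of $u$ in order.

- A heavy child contributes its own list.
- If $M_u\ge n$, each maximal sequence of consecutive light children $w$ contributes one node, with $FM_u$ particles and children $S_{k-1}(w)$.
- If $M_u=1$, a light leaf contributes itself. Any other light child $w$ contributes a node with $Fn$ particles and the single child $S_{k-1}(w)$.

Let $S_k(v)$ be the one-particle node whose children are the list of $v$. The depth and width bounds in (6) follow by induction.

*Comparison.* Let $\Pi_u$ be the product of the kernels $\Gamma$ along the list of $u$, followed by $C$. Then $\Pi_u=C\Pi_uC$ and $\Gamma_{S_k(v)}=\Pi_v$. Put $\rho=(1-1/n)^{-1}$. We show, working up the heavy nodes, that
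$$\Pi_u\le c_u\Gamma_uC,\qquad c_u=\prod_{w\text{ light}}\rho^{2|w|}\prod_{w\text{ heavy}}M_uM_wc_w,\tag{7}$$
where $w$ ranges over the children of $u$. For leaves this is trivial.

Suppose $M_u\ge n$. Expand each new node by (5). Its final bracket is absorbed by the following $C$, and its initial $C$ by the preceding one. So $\Pi_u$ is a product with one factor for each child of $u$, between two copies of $C$. For a light child the factor is at most
$$Q_w^{\otimes2}+(FM_u)^{-1}\Gamma_{S_{k-1}(w)}\le\rho P_w .$$
For a heavy child it is
$$\Pi_w\le c_w\Gamma_wC\le c_wM_w\Gamma_w\le c_wM_wM_uP_w .$$
Lemma 1 now gives (7).

Suppose $M_u=1$. Then $\Gamma_uC$ is the product of the kernels $\Gamma_wC$ over the children, and only light internal children need attention. Such a child has $M_w\ge n$, so (5) gives $CQ_w^{\otimes2}C\le\rho^{|w|}\Gamma_wC$. Its replacement $w'$ therefore satisfies
$$\Gamma_{w'}C\le CQ_w^{\otimes2}C+n^{-1}\Gamma_wC\le\rho^{2|w|}\Gamma_wC,$$
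and (7) follows again.

The light nodes are disjoint, so their factors in $c_v$ multiply to at most $\rho^{2n}\le16$. The covering by $\beta$ paths gives
$$M_vc_v\le16\prod_{u\text{ heavy}}M_u\prod_{u\text{ heavy},\,u\ne v}M_{\mathrm{parent}(u)}\le16W^{2\beta}=F.$$
Since $\Gamma_vC\le M_v\Gamma_v$, this proves (6).

Finally take $\mathcal S'=S_K(\text{root})$. Its effort is at most $F^{K+1}W^K\,\mathbb E\tau^2/Z^2$, where $\tau$ is the weight of $\mathcal S$. As $F\le W^{2\beta+4}$ and $\mathbb E\tau^2\ge Z^2$, the theorem follows. ∎

### A.3 Proof of Theorem 2

*The model.* Let $\mathcal D_0$ be the empty word, and let $\mathcal D_k$ consist of $m$ consecutive *units* $[\,\mathcal D_{k-1}\,]$. The outer brackets of these units have level $k$. The components are the symbols of $\mathcal D_{K+1}$, so $n=2(m+\dots+m^{K+1})\le4m^{K+1}$. Put
$$\varepsilon=\frac{n^{-m(n+3)}}{n(K+1)}.$$
At an opening bracket of level $k$, propose $z$ uniformly from $\{0,\dots,n-1\}$, with weight $\varepsilon^{\,z\,n^{K+1-k}}$. At the matching closing bracket the variable is constant and the weight is $\mathbf 1\{z=n-1\}$. We call $n-1$ the *correct* value. It is the least favoured value until its bracket closes.

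*Upper bound.* Give each copy of $\mathcal D_k$, $k\ge1$, a node with $M=2n^2$ particles whose children are its units. Each unit is a one-particle node. The weight of a unit does not depend on the prefix, so the relative second moments satisfy $V_0=1$ and
$$V_k=\big(1+(nV_{k-1}-1)/M\big)^m .$$
As $m\le n/2$, induction gives $V_k\le e^{1/2}<2$. The effort is at most $2(2n^2)^{K+1}\le n^{3(K+1)}$.

*Reduction to a greedy procedure.* Take a sampler of depth at most $K$. We may assume $W\le n^m$. In the *greedy* version of Algorithm 1, each step gives all particles the surviving extension with the largest product of weights $G_d$. Use the same proposals in both versions. Call it an *accident* when the real sampler resamples a different extension.

Let $W_v$ be the width of the subtree at $v$. Until the first accident, induction on the tree shows that every run of $v$ with $\tau>0$ has two properties:

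- At each step all particles coincide, so either output rule returns their common string.
- $\tau$ is the product of the weights $G_d$, $d\in v$, of that string, times a factor in $[W_v^{-|v|},1]$.

Two different surviving extensions of one prefix differ only at brackets that are still open, and at most one bracket per level is open. Their weight products thus differ by a factor of at least $1/\varepsilon$. So each resampling draw causes the first accident with probability at most $\varepsilon W^{n+1}$. At most $nKW$ draws are made at nodes with $M_v\ge2$. Accidents therefore have total probability at most $n^{-m}$, and it remains to show that the greedy root survives with probability at most $Wn^{-m}$.

*Survival probabilities.* Say that a bracket is *pending* for $w$ if it opens in $w$ and closes later. Let $k_w$ be the number of these. Start a greedy run of $w$ from a prefix that is correct at all earlier brackets closing in $w$. Its law does not otherwise depend on the prefix. Let $\phi_w(j)$ be the probability that it survives with its last $j$ pending values correct.

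Later pending brackets have lower levels, and so take lexicographic priority in the weights. The winner among $M$ runs therefore has its last $j$ pending values correct exactly when some run survives and all survivors have them correct. This has probability
$$\phi_{w,M}(j)=f(\phi_w(j)),\qquad f(s)=(1-\phi_w(0)+s)^M-(1-\phi_w(0))^M .$$
On $[0,\phi_w(0)]$ the function $f$ is increasing and convex, with $f(0)=0$ and $f(s)\le Ms$.

We claim that $\phi_w(j+1)\le\phi_w(j)/n$ for $j<k_w$. This is clear at leaves, and by convexity it passes from $\phi_w$ to $\phi_{w,M}$. For an internal node,
$$\phi_v(j)=\prod_t\phi_{w_t,M_v}(j_t).$$
Here $j_t$ counts the pending brackets of $w_t$ that close in $v$ or are among the last $j$ pending for $v$. By nesting, these are the last $j_t$ pending brackets of $w_t$. Raising $j$ by one raises exactly one $j_t$ by one, which proves the claim.

Write $s_w=\phi_w(k_w)$ and $s_{w,M}=\phi_{w,M}(k_w)$. We have shown that
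$$s_v=\prod_ts_{w_t,M_v},\qquad s_{w,M}\le\min\{n^{-k_w},\,Ms_w\}.\tag{8}$$

*Induction on depth.* We prove that $s_v\le W_vn^{-m}$ whenever $v$ has depth at most $k$ and contains a copy of $\mathcal D_{k+1}$. Split $v$ into pieces, and split each internal piece into its children. By (8), $s_v$ is a product of factors $s_{w,M}$ over the resulting blocks. Each such block is a leaf or has depth at most $k-1$.

If none of the $m$ units of the copy lies within one block, then $\sum_wk_w\ge m$ and $s_v\le n^{-m}$. This always happens when $k=0$. Otherwise some block $w$ of depth at most $k-1$ contains a copy of $\mathcal D_k$, and $s_v\le Ms_w\le MW_wn^{-m}\le W_vn^{-m}$.

At the root $s_v$ is the survival probability, so $\mathbb P(\tau>0)\le2Wn^{-m}$. By Cauchy–Schwarz, $\mathbb E\tau^2/Z^2\ge1/\mathbb P(\tau>0)$. ∎

### A.4 Proof of Proposition 1

A unit of level 1 is one fair bit $z$ with weight $2^z$. A unit of level $k\ge2$ consists, in order, of:

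- a fair bit $z$ with weight one;
- $m+2$ positions with weight $2^{-z}$;
- a *core* made of $m$ units of level $k-1$;
- $m+3$ positions with weight $2^z$.

Positions that introduce no bit carry a constant. The model is $m$ units of level $K+1$, and
$$n\le m^{K+1}\big(1+(2m+6)/(m-1)\big)\le11m^{K+1}.$$
The net weight of every bit is $2^z$, with relative second moment $10/9$. The tree from A.3, with $M=2n$, has $V_k=(1+(\frac{10}9V_{k-1}-1)/M)^m\le2$. This is the upper bound.

For the lower bound, expand $\Gamma_{\rm root}$ recursively by (5). Each term is a nonnegative coefficient times a kernel describing two paths, the second of which is overwritten by the first at every merge. The mass of that kernel, divided by $Z^2$, is a product over the bits.

If the paths share the leaf of a bit, its factor is $10/9$. Otherwise let $2^{-jz}$ be the weight that the bit has accumulated at the first subsequent merge, or at the end if there is none. Its factor is
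$$f_j=\frac{\mathbb E[2^{-jz}]\,\mathbb E[2^{(j+2)z}]}{(\mathbb E2^z)^2}=\frac{(1+2^{-j})(1+2^{j+2})}9 .$$
Thus $f_{-1}=1$. A first merge inside the unit gives $f_j\ge10/9$, and a first merge inside the core gives $f_{m+2}\ge2^m$.

For a node $u$, define a term $T_u$ as follows. Wherever (5) offers a choice, take $\Gamma_w/M$ if $w$ is $u$ or an ancestor of $u$, and otherwise take $Q_w^{\otimes2}$ or $\mathrm{Id}$. There are at most $n$ choices of $Q^{\otimes2}$, since their blocks are disjoint. There are at most $n+K$ choices of $\mathrm{Id}$, since the nodes concerned are disjoint apart from ancestors of $u$. The coefficient of $T_u$ is therefore at least $(1-1/n)^{2n+K}/W\ge2^{-K-4}/W$.

It suffices to find $u$ for which the bit factors of $T_u$ multiply to at least $(10/9)^m$. Suppose $v$ has depth at most $k$ and contains $m$ units of level $k+1$, as the root does for $k=K$. If none of these units lies within an internal piece of $v$, each contributes at least $10/9$ to $T_v$.

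Otherwise some unit lies in an internal piece. Then $k\ge1$, so the unit has a core. If a child $w$ of that piece starts strictly inside the core, the unit contributes at least $2^m$ to $T_w$. If not, the core lies in one child, of depth at most $k-1$, and we repeat the argument there. ∎

### A.5 Proof of Theorem 3

For $v=(a,b]$, let $\tilde{\mathbb P}_v$ be the following law of $X_{1:a}$, $Y_{1:b}$ and a run of $v$:
$$p(x_{1:a},y_{1:a})\,dx_{1:a}\,dy_{1:b}\times\tau\times(\text{law of the run given }x_{1:a},y_{1:b}).$$
Since $\mathbb E\tau=\nu_v=p(y_{a+1:b}\mid x_{1:a},y_{1:a})$, this is a probability measure under which $(X_{1:a},Y_{1:b})\sim p$. Put $\Lambda_v=\log(\tau/\nu_v)$.

**Lemma 2.** *Let $w=(a',b']$ be a child of $v$. On an extension of $\tilde{\mathbb P}_v$,*
$$\Lambda_v\ge\Lambda'+\iota_1+\iota_2+\xi-2\log M_v .$$
*Here $\Lambda'$ has the law of $\Lambda_w$ under $\tilde{\mathbb P}_w$, and $\tilde{\mathbb E}e^{-\xi}\le1$. The variables $\iota_1$ and $\iota_2$ have the laws of $\iota(a,a',a'+1,b')$ and $\iota(a,b',b'+1,b)$, with $\iota_2=0$ if $b'=b$.*

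*Proof.* Let $w=w_t$ and $M=M_v$. Write $\tau=A\bar\tau_tA'$, where $A$ and $A'$ collect the earlier and later steps. Put $h=\nu_{(b',b]}$ and $\bar h=\mu_t(h)$, with the convention that quantities are zero once the run has stopped. By (2), the conditional mean of $A'$ given the first $t$ steps is $\bar h$. By causality those steps do not depend on $y_{b'+1:b}$, and $h$ integrates to one in these variables.

Draw an index $I$ with probability proportional to $\tau^I$, the weight of the $I$th run of $w$. Integrate out the later steps and then $y_{b'+1:b}$. The event $I=i$ is left with weight $A\tau^i/M$. By (2), $x_{t-1}^I$, $Y_{1:b'}$ and the $I$th run have law $\tilde{\mathbb P}_w$.

Separately, draw $J$ with probability proportional to $h(x_t^J)$. Integrating out the later steps leaves $J=j$ with weight $A\bar\tau_th(x_t^j)/M$. By (2), $(x_t^J,Y_{1:b})\sim p$.

Factor $\nu_v=p_1p_2p_3$ into the densities of the data in $(a,a']$, $(a',b']$ and $(b',b]$, each given $x_{1:a}$ and the earlier data. Since $\bar\tau_t\ge\tau^I/M$ and $\bar h\ge h(x_t^J)/M$,
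$$\Lambda_v\ge\log\frac{\tau^I}{\nu_w(x_{t-1}^I)}+\log\frac{\nu_w(x_{t-1}^I)}{p_2}+\log\frac{h(x_t^J)}{p_3}+\log\frac{AA'}{p_1\bar h}-2\log M .$$
Call the first four terms $\Lambda',\iota_1,\iota_2,\xi$. The first three have the stated laws. Finally,
$$\tilde{\mathbb E}e^{-\xi}\le\int p(x_{1:a},y_{1:a})\,p_1\,\mathbb E[\bar\tau_t\bar h]\,dx_{1:a}\,dy_{1:b}\le1 .$$
For the last inequality, first integrate $\bar h$ over $y_{b'+1:b}$. Then replace $\bar\tau_t$ by its conditional mean $\mu_{t-1}(\nu_w)$ and integrate over $y_{a'+1:b'}$. Then integrate $p_1$. ∎

Choose $d$ with $I_d=I_\star$. For nodes $v=(a,b]$ containing $d$, put $J_v=I(X_{a+1:d};Y_{d:b}\mid X_{1:a},Y_{<d})$. If $w$ is the child containing $d$, the chain rule gives
$$\begin{aligned}J_v&=I(X_{a+1:a'};Y_{d:b'}\mid X_{1:a},Y_{<d})+J_w+I(X_{a+1:d};Y_{b'+1:b}\mid X_{1:a},Y_{1:b'})\\&\le\mathbb E\iota_1+J_w+\mathbb E\iota_2.\end{aligned}\tag{9}$$
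At the leaf, $\Lambda$ has the law of $\iota(d-1,d,d,d)$, with mean $J_{\rm leaf}$. At the root, $J_v=I_\star$.

Each random term $U$ in Lemma 2 satisfies $\tilde{\mathbb E}e^{-U}\le1$, so its mean exists and is nonnegative. Taking means along the path to $d$ and using (9) gives $\tilde{\mathbb E}\Lambda_{\rm root}\ge I_\star-2\log W$. This is the first part of (3). By Jensen's inequality given the data, $\tilde{\mathbb E}\Lambda_{\rm root}\le\mathbb E\log(\mathcal E/W)$. Together with $\mathcal E\ge W$, this gives the second part.

For (4), put $\lambda=I_\star-2\log W-(2L+1)\omega-L\log(1/\eta)$. The path involves at most $2L+1$ information densities and $L$ variables $\xi$, and $\tilde{\mathbb P}(\xi<\log\eta)\le\eta$. Successive union bounds in Lemma 2 give $\tilde{\mathbb P}(\Lambda_{\rm root}<\lambda)\le(3L+1)\eta$. Hence
$$\mathbb P(\tau\ge Z/2)\le\mathbb P(\tau/Z\ge e^\lambda)+2\tilde{\mathbb P}(\Lambda_{\rm root}<\lambda)\le e^{-\lambda}+(6L+2)\eta .$$

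For a plain sampler, draw $X\sim\kappa$ under $\tilde{\mathbb P}_{\rm root}$, so that $(X,Y)\sim p$. Then $X_{1:d}$ is one of the at most $W$ prefixes $x^i$ produced by runs of leaf $d$. These use only the data $Y_{<d}$. Thus
$$R=\frac1W\sum_i\frac{p(Y_{d:n}\mid x^i,Y_{<d})}{p(Y_{d:n}\mid Y_{<d})}$$
satisfies $\tilde{\mathbb E}[RZ/\tau]\le\mathbb ER\le1$. Jensen's inequality gives $\tilde{\mathbb E}\Lambda_{\rm root}\ge\tilde{\mathbb E}\log R\ge I_\star-\log W$, and so $\mathbb E\log\mathcal E\ge I_\star$. ∎

### A.6 Proofs of Proposition 2 and Corollary 1

Let $H(x,y)=\max_{d\le b}e^{\iota(0,d,d,b)}$. Expand (5) for the flat filter, and consider the term in which $\Gamma_d$ is chosen at $d_1<\dots<d_k$. Its coefficient is at most $N^{-k}$. With $d_{k+1}=n+1$, its first marginal is
$$\gamma_n(x)\,p(y_{<d_1})\prod_{j=1}^kp(y_{d_j:d_{j+1}-1}\mid x_{1:d_j},y_{<d_j})\le\gamma_n(x)\,ZH^k .$$
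Summing gives $\mathbb E[\tau^2\kappa\mid Y]\le Z(1+H/N)^n\gamma_n$. For $X\sim\kappa$ under $\tilde{\mathbb P}_{\rm root}$, this says that $\tilde{\mathbb E}[\tau/Z\mid X,Y]\le e^{nH/N}$.

By concentration, $H\le e^{I_\star+\omega}$ with probability at least $1-n^2\eta$. Jensen's inequality then gives
$$\mathbb E\sqrt{\tau/Z}=\tilde{\mathbb E}\sqrt{Z/\tau}\ge\mathbb Ee^{-nH/(2N)}\ge1-n^2\eta-\frac{ne^{I_\star+\omega}}{2N}.$$
Proposition 2 follows from the Cauchy–Schwarz bound $\mathbb E|\tau/Z-1|\le2\big(2-2\mathbb E\sqrt{\tau/Z}\big)^{1/2}$. ∎

In a Gaussian model, let $\rho_k$ be the conditional canonical correlations of the two vectors in an information density. The classical diagonalization gives
$$\mathbb E\iota=-\tfrac12\sum_k\log(1-\rho_k^2),\qquad\iota-\mathbb E\iota\overset{d}=\tfrac12\sum_k\rho_k(U_k^2-V_k^2),$$
with independent standard normal $U_k,V_k$. For $|s|\le1$, concavity of the logarithm yields
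$$\mathbb Ee^{s(\iota-\mathbb E\iota)}=\prod_k(1-s^2\rho_k^2)^{-1/2}\le e^{s^2I_\star}.$$
By Chernoff's bound the model is $(\omega,\eta)$-concentrated with $\omega=2\sqrt{I_\star\log(2/\eta)}+\log(2/\eta)$. For $\eta=n^{-3}$ this is $o(I_\star)$. Corollary 1 now follows from Proposition 2 and (4). ∎
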